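# SUMMATION OF NON-INTEGRABLE FUNCTIONS BY THE REGENERATION ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\{X_n\}_{n\ge0}$ be an irreducible recurrent Markov chain on a countable set, with invariant measure $\pi$. The regeneration estimator divides $\sum_{j\le n}f(X_j)$ by the number of visits to a fixed state, and it converges to $\int f\,d\pi$ when $f$ is integrable. We determine all $f$ for which it converges almost surely, under a sector and aperiodicity condition that holds, for example, for reversible chains with spectrum bounded away from $-1$. These $f$ are the sums $\sum_k u_kv_k$ with $u_k$ in the Dirichlet space, $v_k$ in its dual, and the products of the norms summable. Under the same condition, integrability is necessary if and only if the jump chain is positive recurrent and satisfies a Poincaré inequality. For aperiodic walks on $\mathbb Z$ with mean zero and finite variance, and separately for the simple symmetric random walk, we obtain explicit tests on the partial sums of $f$. Some convergent series make the estimator almost surely unbounded, while some divergent series are summed.

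*Keywords:* Markov chain; Monte Carlo; improper target; ratio ergodic theorem; Dirichlet form; summability

2020 Mathematics Subject Classification: Primary 60F15; 60J10. Secondary 65C05; 31C20; 40G05

## 1. Introduction

Let $S$ be a countable set with at least two points. Let $\{X_n\}_{n\ge0}$ be an irreducible recurrent Markov chain on $S$ with transition matrix $P$, started at a fixed state $o$. Put $T=\min\{n\ge1:X_n=o\}$. The canonical measure
$$\pi(x)=\mathbb E\sum_{j<T}\mathbf 1_{\{X_j=x\}}$$
is invariant, has $\pi(o)=1$, and may have infinite mass. For $f:S\to\mathbb R$, the *regeneration estimator* of Athreya and Roy [3], [4] is
$$\hat\lambda_n(f)=\frac1{N_n}\sum_{j=0}^nf(X_j),\qquad N_n=\sum_{j=0}^n\mathbf 1_{\{X_j=o\}}. \tag{1}$$
If $f\in L^1(\pi)$ then $\hat\lambda_n(f)\to\sum_x\pi(x)f(x)$ almost surely (a.s.), by the ratio ergodic theorem.

In [4] the simple symmetric random walk (SSRW) on $\mathbb Z$ is used in this way to evaluate absolutely convergent series such as $\sum m^{-2}$. Nothing prevents a user from running the same algorithm on $1-\frac12+\frac13-\cdots$, or on $1-1+1-\cdots$. With independent sampling this would be hopeless, because Kolmogorov's strong law has a converse. A random walk, however, visits neighbouring states about equally often, so cancellation may survive. The estimator is therefore a random summation method, and one can ask for its domain.

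**Definition 1.** A function $f$ is *$P$-summable* if $\hat\lambda_n(f)$ converges a.s. to a finite constant. The constant is denoted by $\lambda(f)$.

When $\pi(S)<\infty$, we have $N_n/n\to1/\pi(S)$ a.s. In that case $P$-summability just means that the usual Markov chain Monte Carlo average converges a.s. to a finite constant.

Strong laws under moment conditions on an excursion are classical; see [7, Part I] and [1, Section 10.1]. In this spirit, Lemma 1 below shows that $f$ is $P$-summable if and only if
$$M(f)\equiv\max_{0\le n\le T}\Big|\sum_{j<n}f(X_j)\Big|$$
has finite mean. The difficulty is to say which functions have this property. The only immediate answer is the sufficient condition $f\in L^1(\pi)$. At the level of second moments there is an analytic theory, due to Kipnis and Varadhan [15], based on the dual of the Dirichlet space; see also [16].

Non-integrable functions have also been studied in several other settings. Derriennic [9], following Woś, treats probability preserving transformations through a cohomological equation. Bonanno and Schindler [5] consider nonnegative functions in infinite measure, and Dolgopyat, Lenci and Nándori [10] consider bounded functions of random walks with deterministic normalizations. For one-dimensional diffusions, Kasahara and Kotani [14] study limits in distribution of additive functionals, and Cherny [6] characterizes the existence of principal values of Brownian integrals at a singular point. We know of no earlier analytic description of the functions for which (1) converges a.s.

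In this paper we give such a description, under condition (A) below. Integrable functions are the products of two functions in $L^2(\pi)$. The $P$-summable functions are the sums of products in which one factor lies in the Dirichlet space and the other in its dual. Spaces of this kind are called weak products in function theory; see, for example, [2]. We deduce that the domain of the method depends on the Dirichlet form only up to equivalence, and we identify the chains for which Kolmogorov's converse holds. For random walks we obtain a series test of Wiener type. The SSRW is periodic and fails (A), so we treat it separately; its domain turns out to be larger than that of the aperiodic walks with mean zero and finite variance.

The sufficiency proof uses the forward and backward martingales of Lyons and Zheng [17] and a maximal inequality related to Maz'ya's capacitary inequality [18]. For necessity we construct the factors from level sets of quantiles of the additive functional. This combines the atomic decomposition of martingales [13] with Strömberg's use of quantiles in the John–Nirenberg inequality [21].

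## 2. Main results

Let $C_0$ be the set of finitely supported functions on $S$, and write $\langle u,v\rangle=\sum_x\pi(x)u(x)v(x)$. Define
$$\mathcal E(u)=\frac12\sum_{x,y}\pi(x)P(x,y)(u(y)-u(x))^2,\qquad \mathcal V(u)=\sum_x\pi(x)\operatorname{var}_x(u(X_1)).$$
Note that $\mathcal V\le2\mathcal E$. Let $H_+$ and $H_-$ be the spaces of functions for which, respectively,
$$\|u\|_+=(u(o)^2+\mathcal E(u))^{1/2}\quad\text{and}\quad \|v\|_-=\sup\{\langle u,v\rangle:u\in C_0,\ \|u\|_+\le1\}$$
are finite. By recurrence, $C_0$ is dense in $H_+$ (Lemma 2). Hence $\langle u,v\rangle$ extends continuously to a pairing $[u,v]$ that identifies $H_-$ with the dual of $H_+$.

Our hypothesis is that, for some $K<\infty$,
$$|\langle w,(I-P)u\rangle|\le K\sqrt{\mathcal E(w)\,\mathcal V(u)}\qquad\text{for all }u,w\in C_0. \tag{A}$$
It holds in each of the following cases.

- The chain is reversible, with spectrum in $[-1+\delta,1]$ for some $\delta>0$. Then $\mathcal V(u)=\langle u,(I-P^2)u\rangle\ge\delta\mathcal E(u)$.
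- The chain satisfies the usual sector condition, that is, (A) with $\mathcal E(u)$ in place of $\mathcal V(u)$, and $\delta=\inf_xP(x,x)>0$. Then $\mathcal V\ge2\delta\mathcal E$.
- The chain is an aperiodic random walk on $\mathbb Z^d$ that is symmetric, or has mean zero and finite variance. Its characteristic function $\varphi$ then satisfies $|1-\varphi|^2\le K^2(1-\operatorname{Re}\varphi)(1-|\varphi|^2)$. This is clear near the origin, and elsewhere on the torus $|\varphi|<1$. Parseval's identity gives (A).

**Theorem 1.** *Assume (A). For $f:S\to\mathbb R$, the following are equivalent.*

(i) *$f$ is $P$-summable.*

(ii) *$\limsup_n|\hat\lambda_n(f)|<\infty$ with positive probability.*

(iii) *There are $u_k\in H_+$ and $v_k\in H_-$ such that*
$$f=\sum_ku_kv_k\ \text{ pointwise},\qquad\sum_k\|u_k\|_+\|v_k\|_-<\infty. \tag{2}$$

*In that case $\lambda(f)=\sum_k[u_k,v_k]$ for every representation (2). Moreover, $\mathbb EM(f)$ is comparable to the infimum of $\sum_k\|u_k\|_+\|v_k\|_-$ over all representations, with constants depending only on $K$.*

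Condition (iii) involves the dynamics only through the Dirichlet form. This gives a comparison principle.

**Corollary 1.** *Let $P$ and $P'$ be irreducible recurrent chains on $S$, both started at $o$ and satisfying (A). Suppose that $c^{-1}\mathcal E\le\mathcal E'\le c\,\mathcal E$ on $C_0$ for some $c<\infty$, and that $\pi f=\pi'f'$. Then $f$ is $P$-summable if and only if $f'$ is $P'$-summable, and the two limits agree.*

In particular, all irreducible aperiodic walks on $\mathbb Z^2$ with mean zero and finite variance sum the same functions to the same values. The same is true on $\mathbb Z$.

Next let $q(x)=1-P(x,x)$. The *jump chain* has transition probabilities $P(x,y)/q(x)$ for $y\ne x$. Its invariant measure is $\pi q$, and its Dirichlet form is again $\mathcal E$.

**Corollary 2.** *Assume (A). Every $P$-summable function is $\pi$-integrable if and only if the jump chain is positive recurrent and satisfies a Poincaré inequality, that is, $\sum_x\pi(x)q(x)<\infty$ and, for some $C<\infty$,*
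$$\min_{c\in\mathbb R}\sum_x\pi(x)q(x)(u(x)-c)^2\le C\,\mathcal E(u)\qquad\text{for all }u\in H_+.$$

So, for a reversible chain satisfying (A), Kolmogorov's converse holds exactly when the jump chain is positive recurrent with a spectral gap at 1. This may be compared with the result of Roberts and Rosenthal [19] that a reversible chain has such a gap exactly when all square integrable functions have finite asymptotic variance.

We now turn (2) into a series test. For $R\subset S$, let
$$\|f\|_{-,R}=\sup\{\langle w,f\rangle:w\in C_0,\ w=0\text{ off }R,\ \|w\|_+\le1\}.$$

**Theorem 2.** *Assume (A). Let $r:S\to[1,\infty)$ and $L\ge1$ be such that*
$$u(x)^2\le Lr(x)\|u\|_+^2,\qquad\mathcal E(r\wedge t)\le Lt \tag{3}$$
*for all $u\in C_0$, $x\in S$ and $t\ge1$. Put $R_k=\{x:2^{k-1}<r(x)<2^{k+1}\}$. Then $f$ is $P$-summable if and only if*
$$\sum_{k\ge0}2^{-k/2}\|f\|_{-,R_k}<\infty. \tag{4}$$
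*If (4) holds and each $R_k$ is finite, then $\lambda(f)=\lim_k\langle\phi_k,f\rangle$, where $\phi_k=1\wedge(2-2^{-k}r)^+$.*

*For every irreducible recurrent random walk on $\mathbb Z^d$ with $o=0$, condition (3) holds with $r=1+a$, where $a$ is the potential kernel of the additively symmetrized walk.*

For walks with mean zero and finite variance, $\mathcal E$ is equivalent to the nearest neighbour form. One may then take $r(x)=1\vee|x|$ on $\mathbb Z$ and $r(x)=\log(e+|x|)$ on $\mathbb Z^2$.

Lastly, let $S=\mathbb Z$ and $o=0$. For a random walk $\pi$ is counting measure, so any weights in the series are absorbed into $f$. Define the partial sums $s$, up to an additive constant, and their two-point averages $\bar s$ by
$$s(x)-s(x-1)=f(x),\qquad\bar s(x)=\tfrac12(s(x-1)+s(x)).$$
Let $\operatorname{sd}_I(g)$ be the standard deviation of $g$ under the uniform distribution on an integer interval $I$. Put
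$$\omega(g)=\sum_{m\ge0}\big(\operatorname{sd}_{I_m}(g)+\operatorname{sd}_{I_m'}(g)\big),\qquad I_m=[2^m,2^{m+2}),\quad I'_m=[-2^{m+2},-2^m).$$

**Theorem 3.** *Let $f:\mathbb Z\to\mathbb R$.*

(i) *For an irreducible aperiodic random walk on $\mathbb Z$ with mean zero and finite variance, $f$ is $P$-summable if and only if $\omega(s)<\infty$.*

(ii) *For the SSRW, $f$ is $P$-summable if and only if $\omega(\bar s)<\infty$.*

*In both cases, when the condition holds, $\lambda(f)$ is the Cesàro limit of $\sum_{|x|\le n}f(x)$. When it fails, $\limsup_n|\hat\lambda_n(f)|=\infty$ a.s.*

**Remark 1.** Condition (A) cannot simply be dropped from Theorem 1. The SSRW and its lazy version have the same $\pi$ and proportional Dirichlet forms, but Section 3 shows that they have different domains. Apart from the SSRW on $\mathbb Z$, we give no analytic criterion for chains that fail (A).

Section 4 contains the proofs of all these statements.

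## 3. Examples

We first take three series on $\mathbb Z$, with $f(x)=0$ for $x\le0$. Here "aperiodic walk" means a walk as in Theorem 3(i).

Let $f(x)=b(x)\cos(\theta x)$, where $b(x)=(\log(x+1))^{-\alpha}$, $0<\theta<\pi$ and $\alpha>0$. The series converges. Summation by parts gives, for a constant $c$,
$$s(x)=c+\frac{\sin((x+\frac12)\theta)}{2\sin(\theta/2)}\,b(x)+O(1/x),\qquad \bar s(x)=c+\tfrac12\cot(\theta/2)\sin(\theta x)\,b(x)+O(1/x).$$
Both standard deviations on $I_m$ are therefore of order $m^{-\alpha}$. The SSRW and the aperiodic walks sum this series if and only if $\alpha>1$. For $0<\alpha\le1$, the series converges but the estimator is a.s. unbounded.

Next let $f(x)=(-1)^{x-1}x^\alpha$. If $\alpha<0$ then $s(x)$ is within $x^\alpha$ of its limit. If $\alpha\ge0$ then its increments have modulus at least 1. So the aperiodic walks sum this series if and only if $\alpha<0$. The increments of $\bar s$ are $\frac12(-1)^x((x+1)^\alpha-x^\alpha)$, and the same reasoning shows that the SSRW sums the series if and only if $\alpha<1$. In particular, all these walks evaluate $1-\frac12+\frac13-\cdots$ as $\log2$. The SSRW evaluates $1-1+1-\cdots$ as $\frac12$, while its lazy version gives an unbounded estimator.

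Divergent series can also be summed without the help of periodicity. Let $f(2^m)=1$ and $f(2^m+1)=-1$ for $m\ge1$, and let $f=0$ elsewhere. Both standard deviations on $I_m$ are $O(2^{-m/2})$, so all the walks in Theorem 3 sum this series to 0.

Finally, consider the lattice sum $f(x)=(-1)^{x_1+x_2}|x|^{-\alpha}$ on $\mathbb Z^2$, with $f(0)=0$. It converges absolutely only for $\alpha>2$. An irreducible aperiodic walk with mean zero and finite variance sums it if and only if $\alpha>1$. To see this, write
$$2f=(f-f(\cdot+e_1))+(f+f(\cdot+e_1)).$$
For $\alpha>1$, the first term is the gradient of an $\ell^2$ function and so lies in $H_-$, while the second lies in $\ell^1$. For $\alpha\le1$, take $r=\log(e+|x|)$ and test against $w=f\mathbf 1_{R_k}$. Since $\|w\|_+^2\le3\|w\|_{\ell^2}^2$, we get
$$\|f\|_{-,R_k}\ge3^{-1/2}\|f\|_{\ell^2(R_k)}\ge c\,2^{k/2}$$
for large $k$, and (4) fails. The planar Madelung sum, $\alpha=1$, is thus the first one to be missed.

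## 4. Proofs of results

The first lemma is the standard reduction to one excursion. Put $U(f)=\sum_{j<T}f(X_j)$.

**Lemma 1.** *If $\mathbb EM(f)<\infty$ then $\hat\lambda_n(f)\to\mathbb EU(f)$ a.s. If $\mathbb EM(f)=\infty$ then $\limsup_n|\hat\lambda_n(f)|=\infty$ a.s.*

*Proof.* Let $0=T_0<T_1<\cdots$ be the visits to $o$, and let $(U_i,M_i)$ be the copy of $(U(f),M(f))$ for the $i$th excursion. For $T_{i-1}\le n<T_i$, we have $N_n=i$ and
$$|i\hat\lambda_n-(U_1+\cdots+U_{i-1})|\le M_i.$$
If $\mathbb EM_1<\infty$ then $M_i/i\to0$ a.s., and the strong law gives the first claim. For $i\ge2$ we also have $M_i/i\le2\max\{|\hat\lambda_n|:T_{i-1}-1\le n<T_i\}$. If $\mathbb EM_1=\infty$ then $\limsup M_i/i=\infty$ a.s., by the Borel–Cantelli lemma. ∎

Let $P^*(x,y)=\pi(y)P(y,x)/\pi(x)$. Reversing paths shows that $(X_{T-j})_{0\le j\le T}$ has the law of an excursion of $P^*$. Thus $P^*$ is recurrent, and it has the same $\pi$ and $\mathcal E$. We often use the identity
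$$\mathbb E\sum_{j<T}G(X_j,X_{j+1})=\sum_{x,y}\pi(x)P(x,y)G(x,y),\qquad G\ge0.$$
For $B\subset S\setminus\{o\}$, define
$$\operatorname{cap}(B)=\mathbb P(X_j\in B\text{ for some }j<T),\qquad\rho_B=\min\{n\ge1:X_n\in B\cup\{o\}\}.$$
Let $h_B(x)$ be the probability that the $P^*$-chain from $x$ hits $B$ before $o$, time 0 included. The following facts are standard; compare [12].

**Lemma 2.** (i) *If $0\le\ell\le\ell(o)$ and $\ell\,(I-P)\ell\le0$ off $o$, then $\mathcal E(\ell)\le\ell(o)\,(I-P)\ell(o)$.*

(ii) *We have $\mathcal E(h_B)\le\operatorname{cap}(B)$ and $\mathbb E\sum_{j<\rho_B}\mathbf 1_{\{X_j=x\}}=\pi(x)(1-h_B(x))$.*

(iii) *There are $\zeta_m\in C_0$ with $0\le\zeta_m\le1$, $\zeta_m\to1$ pointwise and $\mathcal E(\zeta_m)\to0$. The set $C_0$ is dense in $H_+$.*

*Proof.* For (i), evaluate the identity
$$\mathbb E_x(\ell(X_1)-\ell(x))^2=(P-I)(\ell^2)(x)+2\ell(x)(I-P)\ell(x)$$
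at $x=X_j$, sum over $j<T\wedge n$, and take expectations. The first term on the right contributes $\mathbb E\ell(X_{T\wedge n})^2-\ell(o)^2\le0$. The second contributes at most $2\ell(o)(I-P)\ell(o)$. Now let $n\to\infty$.

For (ii), apply (i) to $P^*$ and $\ell=1-h_B$, noting that $P^*h_B(o)=\operatorname{cap}(B)$ by reversal. The second formula follows by reversing the paths from $o$ to $x$ that avoid $B\cup\{o\}$ after time 0.

For (iii), take finite sets $S_m\uparrow S$ containing $o$ and put $\zeta_m=1-h_{S\setminus S_m}$. Truncation shows that bounded functions are dense in $H_+$. For bounded $u\in H_+$,
$$\mathcal E((1-\zeta_m)u)^{1/2}\le\Big(\frac12\sum_{x,y}\pi(x)P(x,y)(1-\zeta_m(x))^2(u(y)-u(x))^2\Big)^{1/2}+\|u\|_\infty\mathcal E(\zeta_m)^{1/2},$$
and the right side tends to 0. ∎

By irreducibility, point evaluations are continuous on the Hilbert space $H_+$. They are also continuous on $H_-$, since $\pi(x)|v(x)|\le\|\mathbf 1_{\{x\}}\|_+\|v\|_-$. We record two consequences of duality.

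First, by the Hahn–Banach theorem,
$$\text{if }\|f\|_{-,R}<\infty,\text{ there is }v\in H_-\text{ with }v=f\text{ on }R\text{ and }\|v\|_-=\|f\|_{-,R}. \tag{5}$$
Second, by the Riesz theorem, each $v\in H_-$ has an $F\in H_+$ with
$$\|F\|_+=\|v\|_-,\qquad\langle w,v\rangle=w(o)F(o)+\mathcal E(w,F)\quad(w\in C_0), \tag{6}$$
where $\mathcal E(\cdot,\cdot)$ is the symmetric bilinear form of $\mathcal E$. Taking $w=\mathbf 1_{\{x\}}$ gives
$$2v=(I-P)F+(I-P^*)F\quad\text{off }o. \tag{7}$$

Until the end of the proof of Theorem 1, $C$ denotes constants that depend only on $K$. We use Davis's inequality [8]: martingale differences $\xi_j$ satisfy $\mathbb E\sup_n|\sum_{j\le n}\xi_j|\le C\,\mathbb E(\sum_j\xi_j^2)^{1/2}$, with an absolute constant.

**Lemma 3.** *Assume (A). Let $u\in H_+$, $v\in H_-$ and $u^*=\max_{j\le T}|u(X_j)|$. Then*
$$\mathbb E(u^*)^2\le C\|u\|_+^2,\qquad\mathbb EM(uv)\le C\|u\|_+\|v\|_-,\qquad\mathbb EU(uv)=[u,v].$$

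*Proof.* Take $F$ as in (6). Write $u_j=u(X_j)$, $v_j=v(X_j)$, and
$$\Delta_j=F(X_{j+1})-F(X_j),\quad d_j=F(X_{j+1})-PF(X_j),\quad d_j^*=F(X_{j-1})-P^*F(X_j).$$
By (7), $2v_j=d_j+d_j^*+\Delta_{j-1}-\Delta_j$ for $1\le j<T$. Hence, for $1\le n<T$,
$$2\sum_{j=1}^nu_jv_j=\sum_{j=1}^nu_jd_j+\sum_{j=1}^nu_jd_j^*+\sum_{j=0}^{n-1}(u_{j+1}-u_j)\Delta_j+u_0\Delta_0-u_n\Delta_n. \tag{8}$$
The first sum on the right is a martingale transform. The second is an increment of the corresponding martingale transform for the reversed excursion. Each of $\sum\Delta_j^2$, $\sum d_j^2$ and $\sum(d_j^*)^2$, taken over the excursion, has mean at most $2\mathcal E(F)\le2\|v\|_-^2$. Also $|v(o)|\le\sqrt2\|v\|_-$.

Take $u\equiv1$ in (8). The third sum vanishes, and Doob's inequality gives
$$\mathbb EM(v)^2\le C\|v\|_-^2. \tag{9}$$

Now let $u\in H_+$. By density, (A) holds for this $u$, so $\|(I-P)u\|_-\le\sqrt2K\|u\|_+$. Apply Doob's inequality and (9) to
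$$u(X_n)=u(o)+\sum_{j<n}(u(X_{j+1})-Pu(X_j))-\sum_{j<n}(I-P)u(X_j),\qquad n\le T.$$
This gives the bound for $u^*$.

Return to (8). By the Davis and Cauchy–Schwarz inequalities, the expected maximum of each of the first two sums is at most $C(\mathbb E(u^*)^2)^{1/2}\|v\|_-$. The last two terms obey the same bound, as they are together at most $2u^*(\sum_{j<T}\Delta_j^2)^{1/2}$ in modulus. The expected maximum of the third sum is at most $2\sqrt{\mathcal E(u)\mathcal E(F)}$. This proves the bound for $M(uv)$.

It follows that $\mathbb EU(uv)$ is continuous in $u\in H_+$. It equals $\langle u,v\rangle$ for $u\in C_0$, and so it equals $[u,v]$ in general. ∎

The next lemma is the main step towards necessity. It does not use (A), and its constants are absolute.

**Lemma 4.** *Let $f(o)=0$ and $\mathbb EM(f)<\infty$. There are sets $B_k\subset S\setminus\{o\}$ and functions $F_k$, $k\in\mathbb Z$, with the following properties.*

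(i) *The sets $B_k$ decrease in $k$ and have empty intersection, and $B_k\supset\{|f|>2^k\}$.*

(ii) *We have $|F_k|\le C2^k$, and $(I-P)F_k=f$ off $B_k\cup\{o\}$.*

(iii) *With $c_k=\operatorname{cap}(B_k)$ and $\sigma_k^2=\sum_x\pi(x)(1-h_{B_k}(x))\operatorname{var}_x(F_k(X_1))$,*
$$\sum_k(2^kc_k+2^{-k}\sigma_k^2)\le C\,\mathbb EM(f).$$

*Proof.* For any starting point, let
$$W=\max_{0\le m\le n\le T}\Big|\sum_{m\le j<n}f(X_j)\Big|,\qquad B_k=\{x\ne o:\mathbb P_x(W>2^k)>\tfrac14\}.$$
Under $\mathbb P_x$ we have $|f(x)|\le W<\infty$ a.s., which gives (i). The strong Markov property at the first visit to $B_k$ gives $\mathbb P(W>2^k)\ge c_k/4$. Since $W\le2M(f)$,
$$\sum_k2^kc_k\le4\sum_k2^k\,\mathbb P(W>2^k)\le8\,\mathbb EW\le16\,\mathbb EM(f). \tag{10}$$

Fix $k$. Put $G=S\setminus(B_k\cup\{o\})$, $\rho=\rho_{B_k}$ and $Z=\max_{n\le\rho}|\sum_{j<n}f(X_j)|$. Start the chain at $x\in G\cup\{o\}$. Every term $f(X_j)$ with $j<\rho$ then has modulus at most $2^k$.

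Let $\nu$ be the first $n\le\rho$, if any, at which the partial sum exceeds $2^k$ in modulus. If $\nu$ exists then $W>2^k$, the sum at time $\nu$ has modulus at most $2^{k+1}$, and either $\nu=\rho$ or $X_\nu\in G$. Restarting at $\nu$ gives, for $m\ge1$,
$$\mathbb P_x(Z>m2^{k+1})\le\mathbb P_x(W>2^k)\sup_{y\in G}\mathbb P_y(Z>(m-1)2^{k+1})\le4^{1-m}\,\mathbb P_x(W>2^k).$$
The last step is an induction on $m$, using the definition of $B_k$. Therefore $\mathbb E_xZ\le C2^k$ for $x\in G$. For $x=o$, since $Z\le W$,
$$\mathbb EZ^2\le\mathbb E(W^2;W\le2^k)+C4^k\,\mathbb P(W>2^k). \tag{11}$$

Define $F_k(x)=\mathbb E_x\sum_{j<\rho}f(X_j)$ on $G$, and $F_k=0$ elsewhere. Then (ii) follows from the Markov property. For the chain started at $o$, the martingale
$$\sum_{j<n\wedge\rho}(F_k(X_{j+1})-PF_k(X_j))$$
is dominated by $Z+2\|F_k\|_\infty$ and ends at $\sum_{j<\rho}f(X_j)-PF_k(o)$. By Lemma 2(ii), the variance of its final value is $\sigma_k^2$. Hence $\sigma_k^2\le\mathbb EZ^2$.

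Multiply (11) by $2^{-k}$ and sum over $k$. Since $\sum_k2^{-k}W^2\mathbf 1_{\{W\le2^k\}}\le2W$, the bounds in (10) give (iii). ∎

*Proof of Theorem 1.* By Lemma 1, both (i) and (ii) are equivalent to $\mathbb EM(f)<\infty$.

Suppose (2) holds. Then $M(f)\le\sum_kM(u_kv_k)$, and Lemma 3 gives $\mathbb EM(f)\le C\sum_k\|u_k\|_+\|v_k\|_-$. By dominated convergence, $\lambda(f)=\mathbb EU(f)=\sum_k[u_k,v_k]$.

Conversely, suppose $\mathbb EM(f)<\infty$. We have $\|1\|_+=\|\mathbf 1_{\{o\}}\|_-=1$ and $|f(o)|\le M(f)$. So we may subtract $f(o)\mathbf 1_{\{o\}}$ and assume that $f(o)=0$. Take the objects of Lemma 4, write $h_k=h_{B_k}$, and put
$$D_k=\{x\ne o:h_k(x)\le\tfrac12\}.$$
This set is disjoint from $B_k$. We claim that
$$\|f\|_{-,D_k}^2\le C(\sigma_k^2+4^kc_k). \tag{12}$$

Let $\eta=1\wedge2(1-h_k)$. Then $\eta=1$ on $D_k$, $\eta^2\le2(1-h_k)$, and $\mathcal E(\eta)\le4c_k$. If $w\in C_0$ vanishes off $D_k$, then Lemma 4(ii) gives
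$$\langle w,f\rangle=\langle w,(I-P)(\eta F_k)\rangle-\sum_{x\in D_k}\sum_y\pi(x)P(x,y)\,w(x)(1-\eta(y))F_k(y). \tag{13}$$
Since $w(1-\eta)\equiv0$, for $x\in D_k$ we have
$$w(x)(1-\eta(y))=(w(x)-w(y))(\eta(x)-\eta(y)).$$
So the double sum in (13) has modulus at most $2\|F_k\|_\infty\sqrt{\mathcal E(w)\mathcal E(\eta)}\le C2^k\sqrt{c_k\mathcal E(w)}$.

For the first term in (13), let $\xi=\eta\zeta_m$, with $\zeta_m$ as in Lemma 2(iii). Under $\mathbb P_x$, write
$$(\xi F_k)(X_1)=\xi(x)F_k(X_1)+(\xi(X_1)-\xi(x))F_k(X_1).$$
Minkowski's inequality gives
$$\mathcal V(\xi F_k)^{1/2}\le\sqrt2\,\sigma_k+\sqrt2\,\|F_k\|_\infty\big(\mathcal E(\eta)^{1/2}+\mathcal E(\zeta_m)^{1/2}\big).$$
Apply (A) to $\xi F_k\in C_0$ and let $m\to\infty$, using bounded convergence on the left side of (A). We obtain
$$|\langle w,(I-P)(\eta F_k)\rangle|\le C(\sigma_k+2^k\sqrt{c_k})\,\mathcal E(w)^{1/2}.$$
This proves (12). By (5), there is $v_k\in H_-$ with $v_k=f$ on $D_k$ and $\|v_k\|_-^2\le C(\sigma_k^2+4^kc_k)$.

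It remains to choose the other factors. Let
$$\psi_k=1\wedge2h_k,\qquad u_k=\psi_{k-1}-\psi_k.$$
Since $h_{k-1}\ge h_k$ and both vanish at $o$, the function $u_k$ vanishes off $D_k$. Hence $u_kv_k=u_kf$. By Lemma 2(ii), $\|u_k\|_+\le4\sqrt{c_{k-1}}$.

As $k\to\infty$, we have $\psi_k\to0$ pointwise, because $B_k\downarrow\emptyset$ and the reversed chain reaches $o$ in finitely many steps. If $f(x)\ne0$ then $x\in B_k$, and so $\psi_k(x)=1$, for all sufficiently negative $k$. Thus $\sum_{k\in\mathbb Z}u_k=1$ on $\{f\neq0\}$, and $f=\sum_ku_kv_k$. Finally, by Lemma 4(iii),
$$\sum_k\|u_k\|_+\|v_k\|_-\le C\Big(\sum_k2^kc_{k-1}\Big)^{1/2}\Big(\sum_k(2^{-k}\sigma_k^2+2^kc_k)\Big)^{1/2}\le C\,\mathbb EM(f).\qquad∎$$

*Proof of Corollary 1.* By Lemma 2(iii), the two spaces $H_+$ coincide and have equivalent norms. The map $v\mapsto\pi v/\pi'$ is then an isomorphism of the two spaces $H_-$, and it preserves the pairing. Apply Theorem 1. ∎

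*Proof of Corollary 2.* The stated condition is equivalent to
$$\sum_x\pi(x)q(x)u(x)^2\le C\|u\|_+^2\qquad\text{for all }u\in C_0. \tag{14}$$
Indeed, (14) extends to $H_+$ by density and Fatou's lemma, and we can apply it to $1$ and to $u-u(o)$. In the other direction, the minimizing constant $c$ satisfies $q(o)(u(o)-c)^2\le C\mathcal E(u)$, and (14) follows.

Assume (14). For $w\in C_0$ we have $\|w\|_+^2\le(2+1/q(o))\sum\pi qw^2$. By duality, $\sum\pi v^2/q\le C\|v\|_-^2$ for $v\in H_-$. The Cauchy–Schwarz inequality and (14) now give
$$\sum_x\pi(x)|u(x)v(x)|\le C\|u\|_+\|v\|_-\qquad(u\in H_+,\ v\in H_-). \tag{15}$$
By Theorem 1, every $P$-summable function is integrable.

Conversely, suppose that every $P$-summable function is integrable. Then $(u,v)\mapsto uv$ maps $H_+\times H_-$ into $L^1(\pi)$. This map is separately continuous by the closed graph theorem, so (15) holds by uniform boundedness. By duality, $\|\epsilon u\|_+\le C\|u\|_+$ for every $u\in C_0$ and every $\epsilon:S\to\{-1,1\}$. Averaged over independent symmetric signs, $\mathcal E(\epsilon u)$ equals
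$$\frac12\sum_{x\ne y}\pi(x)P(x,y)(u(x)^2+u(y)^2)=\sum_x\pi(x)q(x)u(x)^2.$$
This gives (14). ∎

*Proof of Theorem 2.* Here constants may also depend on $L$ and $r(o)$. Let $\chi_k=\phi_k-\phi_{k-1}$ for $k\ge0$, noting that $\phi_{-1}=0$. Then $\chi_k$ vanishes off $R_k$, $\sum_k\chi_k=1$, and (3) gives $\|\chi_k\|_+\le C2^{-k/2}$. If (4) holds, choose $v_k$ by (5) with $R=R_k$. Then $f=\sum_k\chi_kv_k$ is a representation (2). Theorem 1 gives summability and the formula for $\lambda(f)$.

For the converse, note that $\|\cdot\|_{-,R}$ is countably subadditive along pointwise convergent series. By Theorem 1, it suffices to prove that
$$\sum_k2^{-k/2}\|uv\|_{-,R_k}\le C\|u\|_+\|v\|_-. \tag{16}$$

The first inequality in (3) extends to $H_+$ by density. Applied to $h_{\{x\}}$, it gives $\operatorname{cap}(\{x\})\ge1/(Lr(x))$ for $x\ne o$. Put $m_k=\sup_{R_k}|u|$. If $t<m_k$ then $\mathbb P(u^*>t)\ge2^{-k-1}/L$. Therefore
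$$\sum_{k:\,m_k>t}2^{-k}\le4L\,\mathbb P(u^*>t).$$
Integrating against $2t\,dt$ and using Lemma 3, we get
$$\sum_k2^{-k}m_k^2\le C\|u\|_+^2. \tag{17}$$

Let $Q_k(g)^2$ be the part of $\|g\|_+^2$ that comes from pairs $(x,y)$ with at least one point in $R_k$, together with $g(o)^2$ if $o\in R_k$. Each point lies in at most two of the $R_k$, so $\sum_kQ_k(g)^2\le4\|g\|_+^2$.

Let $w\in C_0$ vanish off $R_k$, with $\|w\|_+\le1$. By (3), $\|w\|_\infty\le C2^{k/2}$. For $x\in R_k$ and any $y$,
$$|w(x)u(x)-w(y)u(y)|\le m_k|w(x)-w(y)|+\|w\|_\infty|u(x)-u(y)|.$$
Hence $\|wu\|_+\le m_k+C2^{k/2}Q_k(u)$. With $F$ as in (6), we have $|\langle w,uv\rangle|\le\|wu\|_+Q_k(F)$. Thus
$$2^{-k/2}\|uv\|_{-,R_k}\le\big(2^{-k/2}m_k+CQ_k(u)\big)Q_k(F).$$
Now (16) follows from (17) and the Cauchy–Schwarz inequality.

For the last statement, let $P^s=(P+P^*)/2$. This walk has the same Dirichlet form as $P$. It is recurrent, by Lemma 2(iii) and the Dirichlet principle; see [12]. Its potential kernel is
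$$a(x)=(2\pi)^{-d}\int_{[-\pi,\pi]^d}\frac{1-\cos(x\cdot\theta)}{1-\operatorname{Re}\varphi(\theta)}\,d\theta,$$
and it satisfies $P^sa-a=\mathbf 1_{\{0\}}$; see [20]. The Parseval and Cauchy–Schwarz inequalities give $(u(x)-u(0))^2\le2a(x)\mathcal E(u)$ for $u\in C_0$. Lemma 2(i), applied to $P^s$ and $\ell=(t-a)^+$, gives $\mathcal E(a\wedge t)\le t$. So (3) holds with $r=1+a$. ∎

*Proof of Theorem 3.* The assertion about unboundedness follows from Lemma 1 once the criteria are proved.

We start with a decomposition. Suppose that $\omega(g)<\infty$. Let $J$ range over the blocks $[2^m,2^{m+1})$ and $[-2^{m+1},-2^m)$, $m\ge0$. On these blocks let $\gamma$ be the mean of $g$ over $I_m$ and $I'_m$ respectively, and let $\gamma=g$ at $-1$ and $0$. Put $e=g-\gamma$.

Consecutive intervals $I_m$ overlap in a fixed proportion. Their means therefore differ by at most a constant times the sum of the two standard deviations, and likewise for $I'_m$. Consequently,
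$$\sum_x|\gamma(x+1)-\gamma(x)|<\infty,\qquad\sum_J|J|^{-1/2}\|e\|_{\ell^2(J)}<\infty. \tag{18}$$
In particular, $\sum_{x\ne0}|e(x)|/|x|<\infty$, and so $\sum_{|x|\le n}|e(x)|=o(n)$. Hence $g$ has Cesàro limits $\gamma(\pm\infty)$ at $\pm\infty$.

(i) Here $\mathcal E(w)$ is comparable to $\sum_x(w(x+1)-w(x))^2$ on $C_0$, and Theorem 2 applies with $r=1\vee|x|$. If $w$ is supported in $\{l+1,\ldots,n-1\}$ then
$$\sum_xw(x)f(x)=-\sum_{l\le x<n}s(x)(w(x+1)-w(x)).$$
The increments of such $w$ range over all vectors on $[l,n)$ with sum zero. It follows that $2^{-m/2}\|f\|_{-,R_{m+1}}$ is comparable to $\operatorname{sd}_{I_m}(s)+\operatorname{sd}_{I_m'}(s)$. So (4) is equivalent to $\omega(s)<\infty$.

Moreover, $\langle\phi_k,f\rangle$ is the average of $\sum_{|x|\le n}f(x)=s(n)-s(-n-1)$ over $2^k\le n<2^{k+1}$. By the decomposition with $g=s$, this sequence has a Cesàro limit, which must therefore be $\lambda(f)$.

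(ii) Suppose first that $\omega(\bar s)<\infty$, and write $\bar s=\gamma+e$ as above. Let $\delta_j=X_{j+1}-X_j$. Since
$$\bar s(x+1)-\bar s(x)=\tfrac12(f(x)+f(x+1)), \tag{19}$$
we have the following discrete form of the quadratic covariation formula of [11]:
$$\sum_{j<n}f(X_j)=\frac{f(0)-f(X_n)}2+\sum_{j<n}\delta_j(\gamma(X_{j+1})-\gamma(X_j))+\sum_{j<n}\delta_je(X_{j+1})-\sum_{j<n}\delta_je(X_j). \tag{20}$$
We bound each term over $n\le T$. Recall that an excursion visits $y\ne0$ with probability $1/(2|y|)$, and that it crosses each edge once on average.

By (18) and (19), there is a constant $C_f$ with
$$|f(x)|\le C_f+4\sum_{y\text{ between }0\text{ and }x}|e(y)|, \tag{21}$$
end points included. Hence $\mathbb E\max_{n\le T}|f(X_n)|\le C_f+2\sum_{y\ne0}|e(y)|/|y|<\infty$.

By (18), the first sum on the right of (20) has integrable total variation over the excursion. Its mean at $n=T$ is $\gamma(\infty)-\gamma(-\infty)$.

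The last sum is a martingale. By the Cauchy–Schwarz inequality,
$$\mathbb E\Big(\sum_{j<T}e(X_j)^2\Big)^{1/2}\le\sum_J\mathbb E\Big(\sum_{j<T}(e^2\mathbf 1_J)(X_j)\Big)^{1/2}\le\sum_J\operatorname{cap}(J)^{1/2}\|e\|_{\ell^2(J)}.$$
This is finite by (18), as $\operatorname{cap}(J)\le1/(2|J|)$. By Davis's inequality, the martingale has an integrable maximum, and so its mean at time $T$ is zero. The same holds for the remaining sum, by reversing the excursion.

Thus $\mathbb EM(f)<\infty$ and $\lambda(f)=\gamma(\infty)-\gamma(-\infty)$. By (21), $s(x)=\bar s(x)+f(x)/2=o(|x|)$. Since $\sum_{x=1}^n(s(x)-\bar s(x))=\frac12(s(n)-s(0))$, and similarly on the negative side, $s$ has the same Cesàro limits as $\bar s$. This identifies $\lambda(f)$ as claimed.

Conversely, suppose that $\mathbb EM(f)<\infty$. Changing $f(0)$ does not affect $\omega(\bar s)$, so we may take $f(0)=0$ and apply Lemma 4. We treat the positive half-line; the negative one is handled in the same way.

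Let $b_k\in[1,\infty]$ be the least positive element of $B_k$. Then $b_k$ is nondecreasing, $b_k\to\infty$, and $c_k\ge1/(2b_k)$. Also $h_{B_k}(x)=x/b_k$ for $0<x<b_k$. By Lemma 4(ii), there is a constant $\alpha_k$ such that
$$F_k(x+1)-F_k(x)=-2(s(x)-\alpha_k),\qquad0\le x<b_k.$$
Hence $\operatorname{var}_x(F_k(X_1))=4(\bar s(x)-\alpha_k)^2$ for $0<x<b_k$, and
$$\sum_{0<x\le b_k/2}(\bar s(x)-\alpha_k)^2\le\tfrac12\sigma_k^2. \tag{22}$$

Fix $m$. If $b_k\ge2^{m+3}$ for every $k$, then $f=0$ on $(0,2^{m+3})$ by Lemma 4(i), and $\operatorname{sd}_{I_m}(\bar s)=0$. Otherwise, $m$ belongs to exactly one of the sets
$$\Lambda_k=\{m\ge0:b_{k-1}<2^{m+3}\le b_k\}.$$
Each point lies in at most two of the intervals $I_m$. By (22) and the Cauchy–Schwarz inequality,
$$\sum_{m\in\Lambda_k}\operatorname{sd}_{I_m}(\bar s)\le\sum_{m\in\Lambda_k}2^{-m/2}\|\bar s-\alpha_k\|_{\ell^2(I_m)}\le\Big(\frac{16}{b_{k-1}}\Big)^{1/2}\sigma_k\le(32c_{k-1})^{1/2}\sigma_k.$$
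Summing over $k$ and using Lemma 4(iii), we conclude that
$$\sum_m\operatorname{sd}_{I_m}(\bar s)\le\Big(32\sum_k2^kc_{k-1}\Big)^{1/2}\Big(\sum_k2^{-k}\sigma_k^2\Big)^{1/2}<\infty.\qquad∎$$
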